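# THE WIDTH AT WHICH SGD BECOMES LAZY: EXACT RECOVERY OF A TEACHER NEURON FROM STANDARD INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence guarantees for overparameterized networks leave open whether stochastic gradient descent (SGD) learns features or trains lazily. We locate the transition in a teacher–student model. A two-layer tanh, erf or arctan network starts from LeCun initialization, and both layers are trained with one polynomially small constant step size and any batch size. The $m$ inputs are uniform on a sphere in dimension $d$ and are labeled by one neuron with the same activation. We take $m$ to be a large polylogarithmic multiple of $d^k$, with $k\ge3$ odd. For every width from $m/d$ to $m/\mathrm{polylog}(d)$, SGD converges linearly to the teacher itself, after a plateau: one neuron survives and all other output weights tend to zero. For every width above $m\,\mathrm{polylog}(d)$, SGD also reaches zero training loss, but it is lazy and its test error stays above a constant. Both statements hold with probability tending to one as $d\to\infty$.

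## 1 INTRODUCTION

Overparameterization allows first-order methods to minimize the non-convex training loss of a neural network. The usual proof keeps the weights in a region where the Jacobian is well conditioned. Anonymous, building on Song et al. (2021), pursues this approach for SGD with standard initialization and both layers trained. That paper aims at width linear in the sample size, stresses that lazy training should be avoided, and ends by asking when SGD is in fact lazy.

*At which width does SGD from standard initialization stop learning features?* Infinitely wide networks in this parameterization are kernel methods (Yang & Hu, 2021). Kernel theory suggests that laziness could begin as soon as there are more parameters than samples, since the tangent kernel is then well conditioned (Montanari & Zhong, 2022). We show, in a basic model, that the transition comes almost a factor $d$ later, when there are as many *neurons* as samples.

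**Our contributions.** We consider spherical inputs, a single teacher neuron, a class of odd sigmoids, polynomially small steps, and $d^k\,\mathrm{polylog}(d)\le m\le d^{k+1}$ with $k\geq3$ odd.

- For widths between $d^{k-1}\mathrm{polylog}(d)$ and $d^k/\mathrm{polylog}(d)$, unmodified multi-pass SGD recovers the teacher exactly. We identify the surviving neuron from the initialization (Theorem 1).
- For widths above $m\,\mathrm{polylog}(d)$, the same algorithm is lazy and has constant test error (Theorem 2). When $m$ is at the lower end of its range, the two theorems cover all overparameterized widths outside a polylogarithmic window around $m$ (Corollary 1).

| Reference | Initialization | Trained layers | Size | Conclusion |
|---|---|---|---|---|
| Anonymous | standard | both | $\tilde\Omega(m^2/\sqrt b)$ parameters | zero training loss |
| Bombari et al. (2022) | rescaled | all | $\tilde\Omega(m)$ parameters | zero training loss |
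| Xu & Du (2023) | Gaussian | hidden, population loss | any width | learns one ReLU |
| Tinaz et al. (2026) | moderately small | both | width 2 | learns a linear target |
| Theorem 1 | standard | both | width $m/d$ to $m/\mathrm{polylog}$ | recovers one neuron |
| Theorem 2 | standard | both | width $\ge m\,\mathrm{polylog}$ | lazy, constant test error |

Table 1: Guarantees for gradient training. Here $b$ is the batch size. The last two rows are in the setting of Corollary 1.

**Related work.** Feature learning has been proved with small initialization (Chistikov et al., 2023), with projected mean-field dynamics (Mahankali et al., 2023), and with online SGD (Ben Arous et al., 2021; Ren et al., 2025). We know of no earlier proof of recovery for a network with more parameters than samples, trained on both layers from standard initialization.

Several of our ideas have precedents. Selection of the neuron with the largest initial overlap appears in Ren et al. (2025). Zhou et al. (2026) use a Gaussian closure to study specialization after the low-degree part of a teacher has been fitted. Eliminating the output layer is the variable projection of Golub & Pereyra (1973). Berthier et al. (2023) and Gerbelot & Mourrat (2026) make the output layer fast through a separate learning rate, whereas here it is fast at equal learning rates. Leave-one-out trajectories come from non-convex estimation (Chen et al., 2019).

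**Lazy training.** The term is due to Chizat et al. (2019). Ghorbani et al. (2021) showed that linearized networks learn only low-degree polynomials from polynomially many spherical samples. Theorem 2 combines their reasoning with a standard Gram matrix argument (Nguyen, 2021), and we claim no new technique for it. The main result is Theorem 1.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator and $L^2$ norms. Constants $C,c>0$ may depend on the activation and on $k$. The notations $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le(\log d)^CY$, while $O(\cdot)$ and $\asymp$ hide only constants. $\mathrm{He}_\ell$ is the monic Hermite polynomial of degree $\ell$.

## 2 A GENERAL CONVERGENCE RESULT FOR SGD

Let $L\ge0$ be an average of $m$ smooth losses. SGD performs
$$\Theta^{i+1}=\Theta^i-\lambda\hat\nabla L(\Theta^i),$$
where $\hat\nabla L$ is the average gradient over an independent uniform minibatch of size $b\in[m]$. Both theorems use the following result.

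**Proposition 1.** *Suppose that on the ball of radius $2R_0$ around $\Theta^0$ we have $|\nabla L|^2\ge\mu L$, $L\le H$, $\|\nabla^2L\|\le H$, and $|\hat\nabla L|^2\le HL$ for every minibatch. Let $\lambda\le\min(\mu/H^2,R_0/H)$ and $L_+>0$. Outside an event of probability*
$$C\sqrt{L(\Theta^0)/(\mu R_0^2)}+L(\Theta^0)/L_+,$$
*the iterates stay within $R_0$ of $\Theta^0$, converge, and satisfy $L(\Theta^i)\le L_+e^{-\mu\lambda i/2}$ for all $i$.*

The proof, in Appendix A, adapts the expected-length argument of Anonymous. We apply that argument only to the drift, which removes the dependence on $b$.

## 3 WIDTH AND LAZINESS OF NEURAL NETWORKS TRAINED WITH SGD

**Setup.** The inputs $x_1,\dots,x_m$ are independent and uniform on the sphere of radius $\sqrt d$, so their coordinates have unit variance. The labels are $y_i=\phi(v\cdot x_i)$ for a fixed unit vector $v$. For $\Theta=(a,W)$ and width $N$, set
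$$f_\Theta(x)=\sum_{j=1}^Na_j\phi(w_j\cdot x),\qquad L(\Theta)=\frac1{2m}\sum_{i=1}^m(f_\Theta(x_i)-y_i)^2 .$$
The test error is $\mathbb E_x(f_\Theta(x)-\phi(v\cdot x))^2$. With $G\sim\mathcal N(0,1)$, define
$$h_\ell(s)=\mathbb E[\phi(sG)\mathrm{He}_\ell(G)]/\sqrt{\ell!}=s^\ell\,\mathbb E\phi^{(\ell)}(sG)/\sqrt{\ell!},\qquad h_\ell=h_\ell(1).$$

**Assumption 1.** *The activation $\phi$ is odd and smooth, and $\phi$ and each of its derivatives are bounded. Moreover:*

1. *$\mathbb E\phi^{(\ell)}(sG)\ne0$ for all odd $\ell$ and all $s\ge0$;*
2. *for each $s>0$, the ratio $h_\ell'(s)/h_\ell(s)$ is positive and strictly increasing in odd $\ell$.*

Appendix H verifies this for tanh, erf and arctan.

**Initialization.** We draw $w_j^0\sim\mathcal N(0,I/d)$ and $a_j^0\sim\mathcal N(0,1/N)$ independently, as in LeCun initialization.

**Assumption 2.** *The integer $k\ge3$ is odd and fixed, $d^k\log^Ad\le m\le d^{k+1}$, and $0<\lambda\le N^{-C_0}$. Here $A$ and $C_0$ are sufficiently large constants depending only on $\phi$ and $k$. The batch size is arbitrary.*

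**Theorem 1 (Exact recovery).** *Let Assumptions 1 and 2 hold, and let*
$$d^{k-1}\log^Ad\le N\le d^k/\log^Ad .$$
*Put $j_*=\arg\max_j|v\cdot w_j^0|$. With probability $1-o(1)$ as $d\to\infty$, SGD converges and*
$$L(\Theta^i)\le e^{-c(\lambda i-d^{k-1})}\qquad\text{whenever }\lambda i\ge d^{k-1}.$$
*Its limit satisfies $(a_{j_*},w_{j_*})=\pm(1,v)$ and $a_j=0$ for all $j\ne j_*$. In particular, the limit has zero test error.*

**Theorem 2 (Lazy training).** *Let Assumptions 1 and 2 hold, and let $N\ge m\log^Ad$. With probability $1-o(1)$, SGD converges and, for all $i$,*
$$L(\Theta^i)\le(\log d)\,e^{-c\lambda iN/m},\qquad|\Theta^i-\Theta^0|\le(\log d)\sqrt{m/N}=o(1).$$
*Every iterate has test error at least $\sum_{\ell>k}h_\ell^2-o(1)$, and this sum is positive.*

The proofs are in Appendices F and G. The dynamics behind Theorem 1 have four phases.

1. **Collapse.** The features are linearly independent on the data. The output layer therefore forgets its initialization and approaches the least-squares solution, which has norm $o(1)$. The features fit all components of the teacher of degree below $k$.
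2. **Competition.** Up to small errors, each rescaled overlap $s=\sqrt d\,v\cdot w_j$ obeys $\dot s\propto d^{1-k}\mathrm{He}_k(s)\mathrm{He}_{k-1}(s)$. This equation blows up in finite time, first for neuron $j_*$. The runner-up is behind by a relative margin of only about $1/\log d$, so we need estimates for every individual neuron.
3. **Escape.** Neuron $j_*$ follows a one-neuron gradient flow to the teacher, while the other hidden weights barely move.
4. **Convergence.** Proposition 1 applies near the teacher.

### 3.1 Impact of the width on the minimum that SGD selects

**Corollary 1.** *In the setting above, let $m=\lceil d^k\log^Ad\rceil$. With probability $1-o(1)$:*

- *if $m/d\le N\le m/(2\log^{2A}d)$, SGD reaches zero training loss and zero test error;*
- *if $N\ge m\log^Ad$, SGD reaches zero training loss and its test error stays above a positive constant.*

This is immediate from the two theorems. In the first range the network has more parameters than samples, by a factor of up to $d/\mathrm{polylog}(d)$, and it still prunes itself to one neuron without a regularizer. Widening it past $m$ destroys this behavior. Thus standard initialization does not by itself prevent lazy training.

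## 4 CONCLUSIONS AND FUTURE WORK

For a single sigmoidal teacher neuron on spherical data, with $m$ as in Corollary 1, small-step SGD changes from exact feature recovery to lazy training at width $\tilde\Theta(m)$. We have not treated the polylogarithmic window, the widths between $d^k$ and $m$ when $m$ is larger, large steps, or teachers with several neurons. The last problem would require restarting the leave-one-out analysis after each escape.

## A PROOF OF PROPOSITION 1

Write $L_i=L(\Theta^i)$ and stop at the first exit from the ball of radius $R_0$. Steps have length at most $R_0$, so before the exit
$$\mathbb E_iL_{i+1}\le L_i-\lambda|\nabla L_i|^2+\tfrac12\lambda^2H^2L_i\le L_i-\tfrac\lambda2|\nabla L_i|^2\le(1-\lambda\mu/2)L_i .$$
By concavity, $\mathbb E_i\sqrt{L_{i+1}}\le\sqrt{L_i}-\lambda\sqrt\mu|\nabla L_i|/4$. Hence the drift has expected length at most $4\sqrt{L_0/\mu}$.

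The martingale part of the stopped iterates has total variance at most $\lambda^2H\sum_i\mathbb EL_i\le2\lambda HL_0/\mu\le2L_0/\mu$, since $\mu\le H$. Markov's and Doob's inequalities bound the exit probability, and both parts converge almost surely. Ville's inequality for the stopped supermartingale $(1-\lambda\mu/2)^{-i}L_i$ gives the rate. ∎

## B ESTIMATES NEAR INITIALIZATION

Appendices B–F assume the hypotheses of Theorem 1. Put
$$\Lambda=\log d,\qquad\sigma=d^{-1/2},\qquad\delta=\Lambda^{-A/4},\qquad\chi=\sqrt{N/d^k}\le\delta^2 .$$
Exponents hidden in $\lesssim$ never depend on $A$. We choose $A$ last, so that $\delta$ is smaller than each of the finitely many powers of $1/\Lambda$ that occur. The radius $R$ is an arbitrary fixed constant. *Overwhelming probability* means at least $1-d^{-C'}$ for any prescribed $C'$.

We use three standard inequalities, with $u\ge1$.

- **Matrix Chernoff** (Tropp, 2012). Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\beta$. Outside probability $2ne^{-u}$, we have $\lambda_{\max}(S)\le2\lambda_{\max}(\mathbb ES)+C\beta u$ and $\lambda_{\min}(S)\ge\frac12\lambda_{\min}(\mathbb ES)-C\beta u$. If the norm bound holds only with overwhelming probability, we first truncate.
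- **Vector Bernstein** (Pinelis, 1994). Outside probability $2e^{-u}$, the mean of $m$ independent copies of $\Xi$ is within $C(\sqrt{u\mathbb E|\Xi|^2/m}+u\sup|\Xi|/m)$ of $\mathbb E\Xi$.
- **Gaussian Poincaré** (Pisier, 1986). For smooth Hilbert-valued $F$ and $q\ge2$, we have $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}$.

### B.1 The data

Identify functions with their values on the data, and set $\langle r,r'\rangle=m^{-1}\sum_ir_ir_i'$. Define
$$\phi_w=\phi(w\cdot x),\qquad F_r(w)=\langle r,\phi_w\rangle,\qquad\Phi a=\textstyle\sum_ja_j\phi_{w_j}.$$
With residual $r=y-\Phi a$, gradient flow reads $\dot a=\Phi^*r$ and $\dot w_j=a_j\nabla F_r(w_j)$.

Let $V$ be the space of odd polynomials of degree below $k$, evaluated on the data. Let $\Pi$ be the orthogonal projection onto $V$, and put $Q=I-\Pi$ and $\Psi=Q\Phi$. Define
$$K(w,w')=\sum_{\ell\ge k}h_\ell(|w|)h_\ell(|w'|)\Big(\frac{w\cdot w'}{|w||w'|}\Big)^\ell,\qquad\kappa(w)=K(w,w),\qquad\kappa_0=\kappa(v),\qquad\gamma=h_k^2 .$$
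Let $\phi_w^\perp$ be $\phi_w$ minus its Gaussian projection onto polynomials of degree below $k$. Then $K(w,w')$ is the Gaussian mean of $\phi_w^\perp\phi_{w'}$, and $Q\phi_w=Q\phi_w^\perp$.

Let $Y_i(x)$ list an orthonormal basis of spherical harmonics of degree $i$, so $|Y_i(x)|^2\le d^i$. Put $\hat x=\sigma x$, $Y_i(r)=\langle r,Y_i\rangle$ and $T_\ell(r)=\langle r,\hat x^{\otimes\ell}\rangle$. The Gegenbauer expansion of $(\hat x\cdot\hat x')^\ell$ gives
$$|T_\ell(r)|^2=\sum_{i=\ell,\ell-2,\dots}\lambda_{\ell i}|Y_i(r)|^2,\qquad\lambda_{\ell i}\asymp d^{-(\ell+i)/2},\qquad\lambda_{kk}=k!\,d^{-k}(1+O(1/d)).\tag{1}$$
Let $\ell_0=3k+6$.

**Lemma 1.** *With probability $1-o(1)$:*

(a) *All directional derivatives of $w\mapsto\phi_w$ of order at most $k$ have norm at most $C$. Thus $\|\nabla^pF_r\|\le C\|r\|$ for $p\le k$, and $\|\Phi(W)-\Phi(W')\|\le C|W-W'|$.*

(b) *The matrix $((\hat x_i\cdot\hat x_j)^{\ell_0})_{ij}$ is within $1/2$ of the identity. For $i\le\ell_0$, $|Y_i(r)|^2\le C(1+\Lambda d^i/m)\|r\|^2$. Also $\|\Pi r\|^2\asymp\sum_{i<k,\ i\text{ odd}}|Y_i(r)|^2$.*

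(c) *On $|w|,|w'|\le R$, the function $\langle Q\phi_w,\phi_{w'}\rangle-K(w,w')$ and its directional derivatives, up to order $1$ in $w$ and $k$ in $w'$, are $\tilde O(\delta^2)$.*

(d) *$|d^{k/2}T_k(Qy)-\sqrt{k!}\,h_kv^{\otimes k}|\lesssim\delta$.*

*Proof.* (a) By Chevet's inequality and Gaussian concentration, an $m\times d$ Gaussian matrix has $\ell_2\to\ell_{2k}$ norm at most $C(\sqrt d+m^{1/2k})\le Cm^{1/2k}$. Normalizing its rows to length $\sqrt d$ changes this by a bounded factor. Apply Hölder's inequality.

(b) We have $\max_{i\ne j}|\hat x_i\cdot\hat x_j|\le d^{-1/3}$, so Gershgorin's theorem gives the first claim. Matrix Chernoff gives the others.

(c) Let $\psi$ be $\phi_w^\perp$ or a first directional derivative of it, so $|\psi|\le Cd^{(k-2)/2}$. Let $\Xi$ be $\psi Y_i$ with $i\le k-2$, or $\psi$ times a derivative of $\phi_{w'}$ of order at most $k$. Then $\mathbb E|\Xi|^2\le Cd^{k-2}$ and $|\Xi|\le Cd^{k-1}$. Bernstein's inequality on a net of size $e^{Cd\Lambda}$ gives a uniform deviation $\lesssim\sqrt{d^k/m}\le\delta^2$.

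For polynomially bounded functions of boundedly many linear forms, spherical and Gaussian means differ by $O(1/d)$. By rotation invariance, the spherical projection of $\psi$ onto degrees below $k$ is a polynomial in two linear forms, so its norm is $O(1/d)$. Hence $\|\Pi\psi\|\lesssim\delta^2$, and (c) follows.

(d) The same argument gives $\langle Qy,(v\cdot x)^k\rangle=\sqrt{k!}\,h_k+\tilde O(\delta^2)$. The vector $Y_k(\phi_v^\perp)$ has total variance at most $Cd^k/m$, and its mean has norm $|h_k|+O(1/d)$. Hence $|Y_k(Qy)|=|h_k|+\tilde O(\delta^2)$. Expand the squared distance and use (1). ∎

We condition on this event from now on.

### B.2 One independent neuron

Write $g=w/\sigma$ and $\theta=v\cdot w$. We regard $F_r$ also as a function of $g$, with derivative $\nabla_g=\sigma\nabla$. Put
$$\omega_j=1+|v\cdot g_j^0|,\qquad\rho_j(w)=\sigma\omega_j+|w-w_j^0|\ \ge|\theta| .$$
With probability $1-o(1)$ we have $L(\Theta^0)\le\Lambda$ and, for all $j$, $\omega_j\le C\sqrt\Lambda$, $|w_j^0|=1+\tilde O(\sigma)$ and $|a_j^0|\lesssim N^{-1/2}$.

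Let $P_r$ be the Hermite projection of $F_r$ onto polynomials in $g$ of degree below $k$, and let $\|P_r\|$ be its Gaussian $L^2$ norm. It is odd, so its degree is at most $k-2$. Put $\tilde F_r=F_r-P_r$ and $n(r)=\sigma^k\|r\|+\sigma\|P_r\|$. We have $\mathbb E\nabla_g^\ell F_r=\mathbb E\phi^{(\ell)}(G)\,T_\ell(r)$. So (1), Assumption 1 and Lemma 1(b) give
$$P_r=P_{\Pi r},\qquad\|P_r\|^2\asymp\sum_{i<k,\ i\text{ odd}}d^{-i}|Y_i(r)|^2,\qquad\|\Pi r\|\le Cd^{(k-2)/2}\|P_r\|.\tag{2}$$

**Lemma 2.** *For fixed $r$, a standard Gaussian $g$ and $0\le p\le k$, with overwhelming probability*
$$|\nabla_g^pP_r|\le C\Lambda^{(k-2)/2}\|P_r\|,\qquad|\nabla_g^p\tilde F_r|\lesssim n(r),\tag{3}$$
$$\big|\nabla_g^p\big(F_{Qy}-\gamma\sigma^k\mathrm{He}_k(v\cdot g)\big)\big|\lesssim\delta\sigma^k.\tag{4}$$
*For each fixed $q$, (3) also holds in $L^q$ without logarithmic factors.*

*Proof.* Iterating the Poincaré inequality gives
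$$\|\nabla_g^pF\|_{L^q}\le\sum_{\ell=p}^{\ell_0-1}(C\sqrt q)^{\ell-p}|\mathbb E\nabla_g^\ell F|+(C\sqrt q)^{\ell_0-p}\sup|\nabla_g^{\ell_0}F|.$$
By Lemma 1(b), $|\nabla_g^{\ell_0}F_r|\le C\|r\|/\sqrt m$ everywhere. For $P_r$, only terms with $\ell\le k-2$ occur. For $\tilde F_r$, only odd $\ell\ge k$ occur, and for these (1) and (2) give $|T_\ell(r)|\le Cn(r)$.

For (4), the terms with $\ell<k$ vanish and Lemma 1(d) bounds the term $\ell=k$. For odd $\ell>k$ we have $|T_\ell(Qy)|^2\le C(d^{-k-1}+\Lambda/m)$. Take $q$ of order $\Lambda$ and apply Markov's inequality. ∎

Taylor expansion of the Gaussian mean defining $K$ shows that $K(v,w)=\theta^k\Gamma(w)$. Here $\Gamma$ depends only on $\theta$ and $|w|$, has bounded derivatives, and equals $\gamma$ when $\theta=0$ and $|w|=1$. Define
$$\bar F(w)=\gamma\sigma^k\mathrm{He}_k(\theta/\sigma)+\theta^k(\Gamma(w)-\gamma).$$
Then $\|\nabla^p\bar F(w)\|\le C\rho_j(w)^{k-p}$ and $\nabla^k\bar F=\nabla^kK(v,\cdot)$. Expand around $w_j^0$, using (4) for orders below $k$ and Lemma 1(c) for the remainder. This gives
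$$\|\nabla^p(F_{Qy}-\bar F)(w)\|\lesssim\delta\rho_j(w)^{k-p}\qquad\text{for all }j,\ |w|\le R,\ 0\le p\le k.\tag{5}$$

### B.3 Admissible hidden weights

Let $\eta=\Lambda^{-(k-1)/2}$. Call $W=(w_j)_{j\in I}$ *admissible* if $|I|\ge N-2$ and $|g_j-g_j^0|\le\eta\omega_j^{2k}$ for all $j\in I$. Let $\mathcal P_i=\mathrm{span}(v,w_i^0)$.

**Lemma 3.** *With probability $1-o(1)$, every admissible $W$ satisfies:*

(a) *$\|\Psi^*\Psi-\kappa_0I\|\lesssim\delta$. In particular, $\sigma_{\min}(\Phi)\ge\frac34\sqrt{\kappa_0}$.*

(b) *For $r\in V$, $|\Phi^*r-(P_r(g_j))_j|\lesssim\sigma\sqrt N\|P_r\|$ and $|\Phi^*r|\asymp\sqrt N\|P_r\|$. Hence $\|r\|\le C\min(\sigma,\delta\chi)|\Phi^*r|$.*

(c) *For all $r$, $\sum_j\omega_j^{4k^2}|\nabla_gF_r(g_j)|^2\le C|\Phi^*\Pi r|^2+\tilde O(\delta^2)\|r\|^2$.*

(d) *If $i\notin I$, $|w|\le R$, $\mathrm{dist}(w,\mathcal P_i)\le\delta^{1/2}$ and $|u|=1$, then $|\Psi^*\phi_w|+|\Psi^*\partial_u\phi_w|\lesssim\delta$.*

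(e) *For all $r$, $|\sum_jP_r(g_j)\mathrm{He}_k(v\cdot g_j)|\le C\eta N\|P_r\|$.*

*Proof.* For $|g|\le2\sqrt d$, every derivative of $P_r$ has norm at most $Cd^{(k-2)/2}\|P_r\|$. Since $N\ge d^{k-1}$, matrix Chernoff and Lemma 2 give, for each fixed exponent $C'$ and all $r$,
$$\sum_j\omega_j^{C'}\sum_p|\nabla_g^pP_r(g_j^0)|^2\le CN\|P_r\|^2,\qquad\sum_{j\in I}P_r(g_j^0)^2\ge cN\|P_r\|^2.\tag{6}$$
Next, consider $|\nabla_g^p\tilde F_r(g_j^0)|^2$ as a quadratic form in $r$. Its mean is at most $Cn(r)^2$. For $r\in V$ and $0\le p<k$, it is at most $Cd^{k-2}\|P_r\|^2\le CNn(r)^2$. For $r\perp V$ and $1\le p<k$, (1) bounds it by $C\sigma^2\|r\|^2\le CNn(r)^2$. In both cases matrix Chernoff gives, uniformly in $r$,
$$\sum_j|\nabla_g^p\tilde F_r(g_j^0)|^2\lesssim Nn(r)^2.\tag{7}$$

Now expand from $g_j^0$ to $g_j$. For $P_r$ the expansion is exact, and by (6) the weighted $\ell_2$ norm of the change in values or gradients is at most $C\eta\sqrt N\|P_r\|$. For $\tilde F_r$ we use (7), the bound $|g_j-g_j^0|\lesssim1$, and the remainder bound $\|\nabla_g^k\tilde F_r\|\le C\sigma^k\|r\|$. This proves (b) and (c). It also shows that $\|\Psi-\Psi_0\|\lesssim\chi$, where $\Psi_0$ is the operator at the initial weights.

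(a) It suffices to treat $\Psi_0$, whose columns $\psi_j$ are independent with $\|\psi_j\|\le C$. Their second-moment operator has norm at most $C\sigma^{2k}$, so $\|\Psi_0\|\lesssim1$ by matrix Chernoff. Lemma 1(c) gives $\|\psi_j\|^2=\kappa_0+\tilde O(\delta)$, and (3) gives $|\langle\psi_i,\psi_j\rangle|\lesssim\sigma^k$ for $i\ne j$.

For the off-diagonal part we use decoupling (Vershynin, 2012). Fix $S\subset[N]$ and condition on the neurons in $S$. The vectors $(\langle\psi_i,\psi_j\rangle)_{i\in S}$, for $j\notin S$, are independent. Their second-moment matrices have norm $\tilde O(\sigma^{2k})$ and their squared lengths are $\tilde O(\chi^2)$. Hence the $S\times S^c$ block has norm $\tilde O(\chi)$ with overwhelming probability, and also in expectation. The off-diagonal part is four times the average of these blocks over uniform $S$. Markov's inequality gives (a).

(d) Condition on $w_i^0$ and fix $\bar w\in\mathcal P_i$. The derivatives of $\phi_{\bar w}$ of order at most two span a space of dimension at most $2d^2\le N$. On it, the forms $r\mapsto\langle r,\psi_j\rangle^2$, $j\ne i$, have mean of norm at most $C\sigma^{2k}$. By (3), their traces are $\tilde O(\chi^2)$. So $\Psi^*$ has norm $\tilde O(\chi)$ on this space, by matrix Chernoff. Take a union bound over $i$ and over a $\delta$-net of the disc of radius $R$ in $\mathcal P_i$. Expanding $\phi_w$ and $\partial_u\phi_w$ to first order around a nearest net point leaves a remainder $O(\delta)$.

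(e) At the initial weights the summands are centered. A second-moment computation in an orthonormal basis of polynomials bounds the sum by $\tilde O(\sqrt{Nd^{k-2}})\|P_r\|$, uniformly in $r$. Removing two terms preserves this bound. Moving to $g_j$ costs at most $C\eta N\|P_r\|$, by (6) and Cauchy–Schwarz. ∎

Let $a^*(W)=\Phi^+y$ and $r^*(W)=y-\Phi a^*$ be the least-squares weights and residual.

**Lemma 4.** *Let $W$ be admissible. For any $u$, put $\xi=\Phi^+u$ and $z=u-\Phi\xi$. Then*
$$|\xi|+\|z-Qu\|+|\Phi^*\Pi z|\le C(|\Psi^*u|+\delta\chi\|u\|).\tag{8}$$
*Moreover, $|a^*|+\|r^*-Qy\|\lesssim\chi$ and $\|P_{r^*}\|\le C\eta\sigma^k$.*

*Proof.* By Lemma 3(b), there is $\xi_0$ with $\Pi\Phi\xi_0=\Pi u$ and $|\xi_0|\le C\delta\chi\|u\|$. Then $\xi-\xi_0=(\Phi^*\Phi)^{-1}\Psi^*(u-\Psi\xi_0)$, which bounds $\xi$. The identities
$$\Phi^*\Pi z=-\Psi^*u+\Psi^*\Psi\xi,\qquad z-Qu=\Pi z-\Psi\xi$$
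give the rest of (8). By (5), $(\Psi^*y)_j=\gamma\sigma^k\mathrm{He}_k(v\cdot g_j)+\tilde O(\delta\sigma^k)$. In particular $|\Psi^*y|\lesssim\chi$.

Put $\pi=\Phi^*\Pi r^*$. Then
$$|\pi|^2=-\pi\cdot\Psi^*y+\kappa_0\,\pi\cdot a^*+\tilde O(\delta\chi|\pi|).$$
The first term is at most $C\eta\chi|\pi|$, by Lemma 3(b,e). Also $|\pi\cdot a^*|=|\langle\Pi r^*,\Phi a^*\rangle|\le C\|\Pi r^*\|\le C\delta\chi|\pi|$. Therefore $|\pi|\le C\eta\chi$, and Lemma 3(b) finishes the proof. ∎

## C REMOVING AND INSERTING ONE NEURON

Call an admissible $W'$ *fresh for* $j\notin I$ if (3) holds at $g_j^0$ for $r=r^*(W')-Qy$, with an additive error $\sigma^{4k}$ allowed. For this $r$, Lemma 4 gives $\|r\|\lesssim\delta$, $n(r)\lesssim\delta\sigma^k$ and $\Lambda^{(k-2)/2}\|P_r\|\le C\Lambda^{-1/2}\sigma^k$. Expand $P_r$ and $\tilde F_r$ around $g_j^0$ and add (5). With $\rho=\rho_j(w)$, $|w|\le R$ and $0\le p\le k$, we obtain
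$$\|\nabla^p(F_{r^*(W')}-\bar F)(w)\|\le E(\rho)\rho^{k-p},\qquad E(\rho)=C\Lambda^{-1/2}(\sigma/\rho)^2+\tilde O(\delta).\tag{9}$$

### C.1 Static estimates

For admissible $W$, put $\varrho_j=\rho_j(w_j)\le2\sigma\omega_j^{2k}\lesssim\sigma$. Let $B=B(W)\geq1$ be the smallest number such that
$$|a_j^*|\le B\varrho_j^k,\qquad\|\nabla^pF_{r^*}(w_j)\|\le B\varrho_j^{k-p}\qquad(j\in I,\ 1\le p<k).$$
Taylor's theorem and Lemma 3(c) give
$$\|\nabla^pF_{r^*}(w)\|\le CB(\varrho_j+|w-w_j|)^{k-p}\qquad(p=1,2),\tag{10}$$
$$\Big(\sum_j(a_j^*)^2|\nabla F_z(w_j)|^2\Big)^{1/2}\le CB\sigma^{k-1}\big(|\Phi^*\Pi z|+\tilde O(\delta)\|z\|\big).\tag{11}$$

**Lemma 5.** *Let $W$ be admissible and $D=|\tilde W-W|\le\delta^{1/2}$. Then $(\tilde\Phi-\Phi)a^*=\tilde\Phi\xi_1+u_1$, where $u_1\perp\operatorname{range}\tilde\Phi$ and $|\xi_1|+\|u_1\|\le CB\sigma^{k-1}D$. If $D\le\sigma$, then also*
$$|\tilde a^*-a^*|+\|\tilde r^*-r^*\|\lesssim B\sigma^{k-1}D.\tag{12}$$

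*Proof.* Let $u=(\tilde\Phi-\Phi)a^*$. A first-order expansion and (11) give, for every $z$,
$$|\langle z,u\rangle|\le CB\sigma^{k-1}D\,(|\tilde\Phi^*z|+\|z\|).$$
Take $\xi_1=\tilde\Phi^+u$, and test with $z=u_1$ and with $z=(\tilde\Phi^+)^*\xi_1$. For (12), write $r^*-\tilde r^*=\tilde\Phi(\tilde a^*-a^*+\xi_1)+u_1$. Applying $\tilde\Phi^*$ to the left side gives $(\tilde\Phi-\Phi)^*r^*$, whose norm is $\tilde O(B\sigma^{k-1}D)$ by (10). Since $\sigma_{\min}(\tilde\Phi)\ge c$, (12) follows. ∎

Define the odd polynomial
$$U(\theta)=(k\gamma^2/\kappa_0)\,\sigma^{2k-1}(\mathrm{He}_k\mathrm{He}_{k-1})(\theta/\sigma).$$

**Lemma 6.** *Let $W$ be admissible. Suppose that for each $j\in I$ there is an admissible $W^j$ on $I\setminus\{j\}$ that is fresh for $j$ and satisfies $|W_{-j}-W^j|\le\delta^{1/2}\sigma$. Then $B(W)\le C$, $B(W^j)\le C$, and*
$$a_j^*\nabla F_{r^*}(w_j)=U(\theta_j)v+O(\Lambda^{-1/2}\sigma^2\varrho_j^{2k-3}).\tag{13}$$

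*Proof.* Let $\tilde W=(W^j,w_j)$. Let $a^j,r^j$ be the least-squares quantities of $W^j$, and let $\xi,z$ be as in Lemma 4 for $W^j$ and $u=\phi_{w_j}$. Block elimination gives
$$\tilde a_j^*=F_{r^j}(w_j)/\|z\|^2,\qquad\tilde a_{-j}^*=a^j-\tilde a_j^*\xi,\qquad\tilde r^*=r^j-\tilde a_j^*z.\tag{14}$$
Lemma 3(a) for $\tilde W$, together with (8), gives $|\xi|\lesssim\delta$ and $\|z\|^2=\kappa_0+\tilde O(\delta)$. By (9), $|\tilde a_j^*|\le C\varrho_j^k$. By (12), $(a^*,r^*)$ and $(\tilde a^*,\tilde r^*)$ differ by $\tilde O(B\delta^{1/2}\sigma^k)$, where $B=B(W)$.

Combining these facts with (9) yields $B\le C+\tilde O(\delta^{1/2})B$, so $B\le C$. It follows that
$$|a^*_{-j}-a^j|+|a_j^*-F_{r^j}(w_j)/\kappa_0|\lesssim\delta^{1/2}\sigma^k,\qquad\|r^*-r^j\|\lesssim\sigma^k.$$
These bounds give $B(W^j)\le C$. With (9) and $|\Gamma(w_j)-\gamma|\lesssim\sigma$, they also give (13). ∎

### C.2 Dynamic estimates

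Consider two states $\Theta=(a,W)$ and $\hat\Theta=(\hat a,W')$ with the same target, and let $\hat r$ be the residual of $\hat\Theta$. Put $\beta=a-\hat a$, $D=|W-W'|$ and $e=\Phi a-\Phi'\hat a$. Let $M_1$ and $M_2$ bound $|\nabla F_{\hat r}|$ and $|\hat a_j|\|\nabla^2F_{\hat r}\|$ on all segments $[w_j',w_j]$. Then
$$-(\nabla L(\Theta)-\nabla L(\hat\Theta))\cdot(\Theta-\hat\Theta)\le-\|e\|^2+C\|e\|(|\beta|D+|\hat a|_\infty D^2)+2M_1|\beta|D+M_2D^2.\tag{15}$$
To see this, write the residual of $\Theta$ as $\hat r-e$ and put $\Delta_j=w_j-w_j'$. The contribution of $e$ is $-\langle e,\Phi\beta+\sum_ja_j\partial_{\Delta_j}\phi_{w_j}\rangle$. The second argument equals $e+O(|\beta|D+|\hat a|_\infty D^2)$, by Lemma 1(a). The contribution of $\hat r$ is
$$\sum_j\Big[\beta_j\big(F_{\hat r}(w_j)-F_{\hat r}(w_j')\big)+\beta_j\Delta_j\cdot\nabla F_{\hat r}(w_j)+\hat a_j\Delta_j\cdot\big(\nabla F_{\hat r}(w_j)-\nabla F_{\hat r}(w_j')\big)\Big],$$
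which gives the last two terms of (15).

The *reduced flow* is $\dot w_j=a_j^*\nabla F_{r^*}(w_j)$. If it is admissible with $B\le C$, then Lemma 4 and (12) give
$$|\dot W|\lesssim\delta\sigma^{k-1},\qquad|\dot a^*|\lesssim\delta\sigma^{2k-2}.\tag{16}$$

**Lemma 7.** *Let $W'(t)$ follow the reduced flow on $I$. Suppose it is admissible, is fresh for $i\notin I$, and has $B\le C$. Write $a',r'$ for its least-squares quantities and $\varrho=\max_j\rho_j(w_j')$.*

*Let $(a,W,\alpha,w)(t)$ be a path of the network on $I\cup\{i\}$, where $(\alpha,w)$ belongs to neuron $i$. Suppose it solves gradient flow up to errors of norm $\tilde O(\delta\sigma^k)$ in the output weights and $\sigma^{4k}$ in the hidden weights. Put $\hat a=a'-\alpha(\Phi')^+\phi_w$, define $\beta,D,e$ as above, and set*
$$Z^2=|\beta|^2+D^2,\qquad\rho=\rho_i(w),\qquad\zeta=\mathrm{dist}(w,\mathcal P_i),\qquad M=(\varrho+D)^{k-1}+|\alpha|.$$
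*As long as $|\alpha|,|w|\le R$ and $D,\zeta\le\delta^{1/2}$,*
$$\tfrac d{dt}Z^2+\|e\|^2\le CM^2Z^2+\tilde O(\delta^2)(\alpha^2+\rho^{2k}),\tag{17}$$
$$\dot\alpha=\bar F(w)-\alpha\kappa(w)+O\big(E(\rho)\rho^k+\tilde O(\delta)|\alpha|+\|e\|\big),\tag{18}$$
$$\dot w=\alpha\Big[\nabla\bar F(w)-\tfrac\alpha2\nabla\kappa(w)+O\big(E(\rho)\rho^{k-1}+\tilde O(\delta)|\alpha|+\|e\|\big)\Big]+O(\sigma^{4k}).\tag{19}$$

*Proof.* Let $\xi=(\Phi')^+\phi_w$ and $z=\phi_w-\Phi'\xi$. By Lemma 3(d) and (8), each of $|\xi|$, $\|z-Q\phi_w\|$ and $|(\Phi')^*\Pi z|$ is $\tilde O(\delta)$. The residual of the path is $\hat r-e$, where $\hat r=r'-\alpha z$. Thus (9) and Lemma 1(c) give (18) and (19).

Apply (15) with target $y-\alpha\phi_w$. By (10), $M_1\le CM$ and
$$M_2D^2\le C\big(\varrho^k+\tilde O(\delta)|\alpha|\big)\big((\varrho+D)^{k-2}+|\alpha|\big)D^2\le CM^2D^2+\tilde O(\delta^2)\alpha^2 .$$
Lemma 5 gives $e=\Phi(\beta+\xi_1)+u_1-\alpha(\Phi-\Phi')\xi$, and hence
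$$|\beta|\le C(\|e\|+MD).\tag{20}$$

It remains to measure how far $(\hat a,W')$ is from solving gradient flow for this target. In hidden neuron $j$, the error has the norm of
$$\alpha\xi_j\nabla F_{\hat r}(w_j')+\alpha a_j'\nabla F_z(w_j').$$
By (11), its total norm is $\tilde O(\delta)|\alpha|M$. In the output layer the error is $\dot{\hat a}$, because $(\Phi')^*\hat r=0$. The derivative of $(\Phi')^+$ has norm at most $C|\dot W'|$, so (16), Lemma 3(d) and (8) give $|\dot\xi|\lesssim\delta(1+|\dot w|)$. With (16), (18) and (19), this yields
$$|\dot{\hat a}|\lesssim\delta(\rho^k+|\alpha|+\|e\|).$$
Pair these errors, and those of the path, with $(\beta,W-W')$ and add them to (15). Substituting (20) and applying Young's inequality gives (17). ∎

## D THE NETWORK WITHOUT ITS LEADING NEURON

For $S\subset[N]$ with $|S|\in\{1,2\}$, let $W^S(t)$ follow the reduced flow on $[N]\setminus S$ from the initial weights. Freeze it if $\sigma_{\min}(\Phi)\le\sqrt{\kappa_0}/2$, which never happens while it is admissible. Its residual is $C$-Lipschitz in $t$ and independent of the neurons in $S$. Apply Lemma 2 on a polynomially fine time grid, for all $S$ and all $j\in S$. With probability $1-o(1)$, every $W^S(t)$ with $t\le d^k$ is fresh for each $j\in S$ whenever it is admissible.

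These events hold for all indices simultaneously, so we may now relabel $j_*$ as $1$. The symmetry $(a_1,w_1)\mapsto(-a_1,-w_1)$ lets us assume $\theta_1^0>0$. The difference between the two largest squares of $N$ standard Gaussians converges in law to an exponential variable. Hence, with probability $1-o(1)$,
$$\theta_1^0\asymp\sigma\sqrt\Lambda,\qquad(\theta_1^0)^2-(\theta_j^0)^2\ge\sigma^2\Lambda^{-1/4}\quad(j\ne1).$$
For $\theta\ge C\sigma$, the function $U$ is increasing and $\mathcal T(\theta):=\int_\theta^\infty ds/U(s)\asymp\theta^{2-2k}$. Put
$$T_1=\mathcal T(\theta_1^0)\asymp(d/\Lambda)^{k-1},\qquad T=(1+\Lambda^{-4/3})T_1,\qquad T'=(1+2\Lambda^{-4/3})T_1 .$$
The gap implies $\mathcal T(|\theta_j^0|)\ge(1+c\Lambda^{-5/4})T_1$ for all $j\ne1$ with $|\theta_j^0|\ge C\sigma$.

**Proposition 2.** *On $[0,T]$, the flow $W^{\{1\}}$ is admissible with $B\le C$. Moreover, $\varrho=\max_j\varrho_j$ satisfies $\int_0^T\varrho^{2k-2}dt\le C\log\Lambda$.*

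*Proof.* Consider the largest initial subinterval of $[0,T]$ on which, for all $j\ne1$, the flow $W^{\{1\}}$ satisfies
$$|g_j-g_j^0|\le\tfrac12\eta\omega_j^{2k},\qquad|W_{-j}^{\{1\}}-W^{\{1,j\}}|\le\delta^{1/2}\sigma.\tag{21}$$
There all these flows are admissible and Lemma 6 applies. We improve both inequalities strictly.

By (13), $|\dot w_j|\le C\varrho_j^{2k-1}$. Suppose first that $\omega_j\le c_1\sqrt\Lambda$, with $c_1$ a small constant. Then $\varrho_j\le2\sigma\omega_j$ throughout, and
$$|g_j-g_j^0|\le C\Lambda^{1-k}\omega_j^{2k-1}=o(\eta\omega_j^{2k}).$$

Otherwise, assume by symmetry that $\theta_j^0>0$. While $\varrho_j\le3\theta_j$, equation (13) reads $\dot w_j=U(\theta_j)(v+O(\Lambda^{-3/2}))$. So $\theta_j$ increases and $\varrho_j\le2\theta_j$ persists. Consequently
$$\mathcal T(\theta_j(t))\ge\mathcal T(\theta_j^0)-(1+C\Lambda^{-3/2})t\ge T'-t.$$
This gives $\varrho_j\le C\sigma\Lambda^{5/6}=o(\sigma\eta\omega_j^{2k})$.

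In both cases $\varrho_j^{2k-2}\le C/(T'-t)$, which proves the integral bound on the subinterval.

Now apply Lemma 7 with $W'=W^{\{1,j\}}$, inserted neuron $j$, and path $(a^*(W^{\{1\}}),W^{\{1\}})$. Its error is small enough by (16), and $Z(0)=0$ by (14). Here $|\alpha|\lesssim\sigma^k$, $\zeta\le\rho\lesssim\sigma$ and $M\le C\varrho^{k-1}$. Gronwall's inequality gives
$$Z^2\le e^{C\log\Lambda}\,\tilde O(\delta^2\sigma^{2k})\,T\lesssim\delta^2\sigma^2 .$$
This improves the second inequality in (21). So the subinterval is all of $[0,T]$. ∎

## E THE ONE-NEURON FLOW

Define $\mathcal E(\alpha,w)=\frac12\alpha^2\kappa(w)-\alpha K(v,w)$.

**Lemma 8.** *The point $(1,v)$ is a nondegenerate minimum of $\mathcal E$. The gradient flow of $\mathcal E$ converges to it from every point with $\mathcal E<0$ and $\theta>0$.*

*Proof.* Up to a constant, $\mathcal E$ is half the squared Gaussian norm of $\alpha\phi_w^\perp-\phi_v^\perp$. Its Hessian at $(1,v)$, in the direction $(\alpha_1,u_1v+u_\perp)$, is
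$$\sum_{\ell\ge k}(\alpha_1h_\ell+u_1h_\ell'(1))^2+|u_\perp|^2\sum_{\ell\ge k}\ell h_\ell^2 .$$
By Assumption 1(2), this form is positive definite, uniformly in $d$.

Put $s=|w|$ and $\tau=\theta/s$, so that $K=\sum_{\ell\ge k}h_\ell(s)h_\ell\tau^\ell$. Its coefficients of odd order are positive. Since $\mathcal E$ decreases, $\alpha$ and $\tau$ stay positive and $c\le\alpha^2\kappa\le C$. Also
$$\dot\tau=\alpha\,\partial_\tau K\,(1-\tau^2)/s^2\ge0.$$
By Assumption 1(2), $\kappa'(s)>0$. Let $J(s)=\int_1^s2\kappa/\kappa'$. Direct differentiation gives
$$\frac d{dt}\Big(J(s)-\frac{\alpha^2}2\Big)=\frac{2\alpha\kappa^{3/2}}{\kappa'}\,\partial_s\frac K{\sqrt\kappa}.\tag{22}$$

The derivative $\partial_s\log(K/\sqrt\kappa)$ is the difference of two means of $h_\ell'(s)/h_\ell(s)$. The first uses weights proportional to $h_\ell(s)h_\ell\tau^\ell$, and the second uses weights proportional to $h_\ell(s)^2$. The ratio of these weights is proportional to $\tau^\ell\exp(-\int_1^sh_\ell'/h_\ell)$. Chebyshev's association inequality shows that the derivative is negative if $s>1$, and positive if $s<1$ and $\tau=1$.

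Let $b_\ell=\phi^{(\ell)}(0)/\sqrt{\ell!}$. Expanding $s^{-k}\phi^\perp_{sv}$ in Gaussian $L^2$ around $s=0$ gives
$$\partial_s(K/\sqrt\kappa)=2s\,\tau^{k+2}\,b_{k+2}h_{k+2}/|b_k|+O(s^2).$$
Since $b_{k+2}h_{k+2}>0$, this is positive for $\tau\ge\tau(0)$ and $s$ below some $s_0>0$.

On an excursion into $s>1$, the weight $\alpha$ is bounded, so (22) bounds $J(s)$. Since $\kappa$ is bounded, $\int_1^\infty\kappa'/\kappa<\infty$, and Cauchy–Schwarz gives $J(\infty)=\infty$. Thus $s$ is bounded. On an excursion into $s<s_0$, (22) and the monotonicity of $J$ bound $\alpha$. Then $\alpha^2\kappa\ge c$ keeps $s$ away from zero.

The orbit is therefore precompact, and its limit points are critical. At such a point, $\dot\tau=0$ forces $\tau=1$. Then (22) forces $s=1$, and $\dot\alpha=0$ forces $\alpha=1$. ∎

The flow is three-dimensional and does not depend on $d$. Since $(1,v)$ is asymptotically stable, each compact subset of $\{\mathcal E<0,\theta>0\}$ has a bounded forward orbit and is attracted uniformly.

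## F PROOF OF THEOREM 1

### F.1 SGD as a perturbed gradient flow

On $|\Theta-\Theta^0|\le N$, the individual losses and their first two derivatives are at most $N^C$. Stop SGD when it leaves this ball. Its martingale part $\mathcal M_i$ satisfies $\mathbb E\max_{\lambda i\le d^k}|\mathcal M_i|^2\le\lambda N^C$.

Let $\Theta(t)$ interpolate $\Theta^i-\mathcal M_i$ linearly at the times $t=\lambda i$. For large $C_0$, with probability $1-o(1)$, this path solves gradient flow up to an error $\sigma^{4k}$. It is also within $\sigma^{4k}$ of the iterates, both in parameters and in outputs on the data. The estimates below keep the path well inside the ball, so the stopping has no effect.

### F.2 Collapse of the output layer

Let $t_0=\Lambda^2$. Let $a^\circ(t)$ follow gradient flow with the hidden weights frozen at $W^0$, and let $r^\circ$ be its residual. Let $a^{(j)},r^{(j)}$ be the same quantities with neuron $j$ deleted. Energy dissipation bounds all these residuals, and the time integrals of their output-layer gradient norms over $[0,t_0]$, by $\tilde O(1)$.

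The residual $r^{(j)}$ is independent of $w_j^0$. By Lemma 2 on a time grid and Lemma 3(b),
$$|F_{r^{(j)}}(w_j^0)|\lesssim N^{-1/2}(1+|\dot a^{(j)}|),\qquad|\nabla F_{Qr^{(j)}}(w_j^0)|\lesssim\sigma^{k-1}.$$
Extended by zero, $a^{(j)}$ solves the equation for $a^\circ$ with an error of norm $|F_{r^{(j)}}(w_j^0)|$. That equation is contractive, so $|a^\circ-a^{(j)}|\lesssim N^{-1/2}$. This has two consequences:
$$|a^\circ|_\infty\lesssim N^{-1/2},\qquad\|Q(r^\circ-r^{(j)})\|\lesssim N^{-1/2}.$$
Lemma 3(b) gives $\|\Pi r^\circ\|\lesssim\sigma(1+|\dot a^\circ|)$. Hence $\max_j|\nabla F_{r^\circ}(w_j^0)|\lesssim\sigma(1+|\dot a^\circ|)$.

By Lemma 3(c), the path $(a^\circ,W^0)$ solves the full gradient flow with error
$$\tilde O(\sqrt{d/N})(1+|\dot a^\circ|)\lesssim\delta\sigma(1+|\dot a^\circ|).$$
Here we used $k\ge3$. Let $X=|\Theta-(a^\circ,W^0)|$. While $X\le\sigma$, inequality (15) gives $\dot X\le\tilde O(\sigma)(1+|\dot a^\circ|)(X+\delta)$. Therefore $X\lesssim\delta\sigma$ on $[0,t_0]$. By Lemma 3(a), $a^\circ$ converges to $a^*(W^0)$ at a constant exponential rate. We conclude that
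$$|\Theta(t_0)-(a^*(W^0),W^0)|+|a_1(t_0)|\lesssim\delta\sigma.\tag{23}$$
We restart the clock at $t_0$.

### F.3 Growth of the leading neuron

Apply Lemma 7 with $W'=W^{\{1\}}$, $i=1$, $R=2$ and the path $\Theta(t)$. Proposition 2 supplies its hypotheses. Put $\nu=\alpha-\bar F(w)/\kappa(w)$. By (14) and (23), $Z(0)$, $\zeta(0)$ and $\nu(0)$ are $\tilde O(\delta\sigma)$.

Fix a small constant $\theta_\star$. In this subsection, let $\theta_n=2^n\theta(0)$, let $t_n$ be the first time that $\theta=\theta_n$ for $n\geq1$, and let stage $0$ start at time $0$. Put $\epsilon_n=\Lambda^{-3/2}+\theta_n$. We show by induction that every stage $[t_n,t_{n+1}]$ with $\theta_n\le\theta_\star$ is completed, and that during it
$$\begin{gathered}t\le T,\qquad t-t_n\le2\mathcal T(\theta_n),\qquad\theta_n/2\le\theta\le\rho\le4\theta_n,\\|\alpha|\le\theta_n,\qquad\int_0^t\nu^2\le\theta_n^2,\qquad D\le\delta^{1/2}\theta_n,\qquad\zeta\le\delta^{1/2}.\end{gathered}\tag{24}$$
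Assume (24) up to a given time. We improve each bound, with constants independent of $\theta_\star$.

**The other neurons.** Each stage lasts at most $C\theta_n^{2-2k}$, so $\int_0^t(\alpha^2+\rho^{2k})\le C\theta_n^2$. There are $O(\Lambda)$ stages, and each contributes $O(\delta)$ to $\int D^{2k-2}$. Proposition 2 now gives $\int_0^tM^2\le C\log\Lambda$. By (17),
$$Z^2+\int_0^t\|e\|^2\lesssim\delta^2\theta_n^2.\tag{25}$$

**The output weight.** Since $\rho\ge c\sigma\sqrt\Lambda$, we have $E(\rho)\le C\Lambda^{-3/2}$. Also $|\nabla(\bar F/\kappa)|\le C\theta_n^{k-1}$. Equations (18) and (19) give
$$\dot\nu=-\kappa\nu+O\big(\epsilon_n(\theta_n^k+|\nu|)+\|e\|\big).$$
For small $\theta_\star$, this implies $\frac d{dt}\nu^2+c\nu^2\le C(\epsilon_n^2\theta_n^{2k}+\|e\|^2)$. Summing over the stages,
$$\nu^2+\int_0^t\nu^2\le C\epsilon_n^2\theta_n^2.\tag{26}$$
In particular, $|\alpha|\le C\epsilon_n\theta_n$.

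**The hidden weight.** Substituting $\alpha=\bar F/\kappa+\nu$ into (19) gives
$$\dot w=U(\theta)v+O\big(\epsilon_n\theta_n^{2k-1}+\theta_n^{k-1}(|\nu|+\|e\|)+\nu^2+\|e\|^2\big).$$
By (25), (26) and Cauchy–Schwarz, the error integrates to at most $C\epsilon_n\theta_n$ over the stage. Since $U>0$, we get $\theta\ge(1-C\epsilon_n)\theta_n$ and $\rho\le(2+C\epsilon_n)\theta_n$. Dividing by $U(\theta)\asymp\theta_n^{2k-1}$ gives
$$t-t_n=\mathcal T(\theta_n)-\mathcal T(\theta(t))+O(\epsilon_n\theta_n^{2-2k}).\tag{27}$$
This improves the bound on $t-t_n$. Summing (27) over the stages gives
$$t\le(1+C\Lambda^{-3/2})T_1<T.\tag{28}$$

**The distance to the plane.** Both $\bar F$ and $\kappa$ depend only on $\theta$ and $|w|$. The components of their gradients normal to $\mathcal P_1$ are at most $C\rho^k\zeta$ and $C\zeta$, respectively. Hence (19) gives
$$\dot\zeta\le C|\alpha|\big[(\rho^k+|\alpha|)\zeta+\sigma^2\rho^{k-3}+\tilde O(\delta)(\rho^{k-1}+|\alpha|)+\|e\|\big]+C\sigma^{4k}.$$
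Over stage $n$, $\int|\alpha|\le C\theta_n^{2-k}$. So the coefficient of $\zeta$ integrates to $O(\theta_n^2)$, and the other terms integrate to $O(\sigma^2/\theta_n)+\tilde O(\delta\theta_n)$. Summing gives $\zeta\lesssim\delta$.

All bounds in (24) have been improved, which completes the induction.

By (27), the last stage lasts at least $c\theta_n^{2-2k}$. By (26), it contains a time at which $|\nu|\le C\epsilon_n\theta_n^k$. At that time $K(v,w)\asymp\theta_\star^k$ and $\bar F=K(v,w)+O(\sigma^2)$. Therefore
$$\mathcal E(\alpha,w)\le-c\theta_\star^{2k},\qquad\theta\ge\theta_\star/4,\qquad\tfrac12\le|w|\le2,\qquad|\alpha|\le1.\tag{29}$$

### F.4 Escape and linear convergence

Fix a small $\epsilon>0$. The conditions (29) define a compact subset of the basin in Lemma 8. The one-neuron flow from this set stays in a bounded region, and we enlarge $R$ to contain that region with room to spare. After a time depending only on $\epsilon$, the flow remains within $\epsilon$ of $(1,v)$. It only rescales the component of $w$ orthogonal to $v$, so it keeps $\zeta\lesssim\delta$. By (28), this bounded extra time fits before $T$.

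On this interval, $\bar F=K(v,\cdot)+O(\sigma^2)$ in $C^1$. Inequality (17) gives $Z^2+\int\|e\|^2\lesssim\delta^2$. Then (18), (19) and Gronwall's inequality show that $(\alpha,w)$ stays within $\tilde O(\delta)$ of the one-neuron flow. In particular, the hypotheses of Lemma 7 persist.

Continue for one more unit of time and choose a moment with $\|e\|\lesssim\delta$. Lemma 4 gives
$$|a|+D\lesssim\delta,\qquad\|r\|\le\|Q(y-\alpha\phi_w)\|+\tilde O(\delta)\le C\epsilon .$$
Thus some iterate with $\lambda i\le t_0+T\le d^{k-1}$ has loss at most $C\epsilon^2$ and lies within $C\epsilon$ of a point $\Theta^\dagger=(0,W',1,v)$, where $W'$ is admissible. The first such index is a stopping time.

Let $\mathcal J$ be the Jacobian of the network with respect to $(a,\alpha,w)$. At $\Theta^\dagger$, the Gram matrix of $Q\mathcal J$ has the following blocks.

- The block for $a$ is $\kappa_0I+\tilde O(\delta)$, by Lemma 3(a).
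- The block for $(\alpha,w)$ is $\nabla^2\mathcal E(1,v)+\tilde O(\delta)$, by Lemma 1(c).
- The off-diagonal blocks have norm $\tilde O(\delta)$, by Lemma 3(d).

So $\sigma_{\min}(\mathcal J)\ge c$ at $\Theta^\dagger$. By Lemma 1(a), this persists on a ball of constant radius, independent of $\epsilon$.

On that ball, put $\Delta=(a,\alpha-1,w-v)$. Then $-r=\mathcal J\Delta+O(|\Delta|^2)$. After shrinking the ball by a constant factor,
$$\|r\|\ge c|\Delta|,\qquad-\langle r,\mathcal J\Delta\rangle\ge\tfrac12\|r\|^2.$$
Therefore $|\nabla L|^2\ge cL$ on the ball, and every zero of $L$ there has $\Delta=0$.

Apply Proposition 1 from the stopping time, with constant $\mu$ and $R_0$, $H=N^C$ and $L_+=1$. It gives the stated rate and limit outside probability $C\epsilon+o(1)$. Since $\epsilon$ is arbitrary, Theorem 1 follows. ∎

## G PROOF OF THEOREM 2

Lemma 1 concerns only the data, so it still applies. The $m\times m$ matrix $\mathbb E_w\phi_w\phi_w^\top$ has entries $\sum_\ell h_\ell^2(\hat x_i\cdot\hat x_j)^\ell$. Each summand is a positive semidefinite matrix, so Lemma 1(b) bounds the sum below by $\frac12h_{\ell_0}^2I$. Since $|\phi_w|^2\le Cm$, matrix Chernoff gives $|\Phi^*r|^2\ge c(N/m)\|r\|^2$ at initialization.

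By Lemma 1(a), this bound persists on a ball of constant radius. With probability $1-o(1)$, $L(\Theta^0)\le\sqrt\Lambda$ and $|a^0|\le2$. Proposition 1, with $\mu=cN/m$, $H=N^C$, $R_0=\Lambda\sqrt{m/N}$ and $L_+=\Lambda$, proves the first two claims.

For the test error, use the population inner product. Let $\psi$ be the projection of the teacher onto spherical harmonics of degree at least $k+2$. Then $\|\psi\|^2\to\sum_{\ell>k}h_\ell^2$. The operator $\mathbb E_w\phi_w\otimes\phi_w$ is rotation invariant and has bounded trace. On each space of harmonics, its eigenvalue is therefore at most $C$ divided by the dimension of that space. Hence $\mathbb E\langle\psi,\phi_{w_j^0}\rangle^2\le Cd^{-k-2}$.

It follows that, with probability $1-o(1)$, $\langle\psi,f_{\Theta^0}\rangle=o(1)$ and $\sum_j\langle\psi,\phi_{w_j^0}\rangle^2\le\Lambda Nd^{-k-2}$. For every $\Theta$ within $R_0$ of $\Theta^0$,
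$$|\langle\psi,f_\Theta\rangle|\le o(1)+R_0\sqrt{\Lambda Nd^{-k-2}}+C|a|R_0=o(1),$$
because $m\le d^{k+1}$. Cauchy–Schwarz now bounds the test error below by $\|\psi\|^2-o(1)$. ∎

## H VERIFICATION OF ASSUMPTION 1

For tanh, erf and arctan, we have $\phi'(z)=\int_0^\infty\cos(\xi z)\,w(\xi)\,d\xi$. Up to positive constants, $w(\xi)$ equals $\xi/\sinh(\pi\xi/2)$, $e^{-\xi^2/4}$ and $e^{-\xi}$, respectively. For odd $\ell$,
$$\mathbb E\phi^{(\ell)}(sG)=(-1)^{(\ell-1)/2}\int_0^\infty\xi^{\ell-1}e^{-s^2\xi^2/2}w(\xi)\,d\xi\ne0,$$
which is condition 1.

Substitute $u=s\xi$. Then $sh_\ell'(s)/h_\ell(s)$ is the mean of $q(u/s)$, where $q(\xi)=-\xi w'(\xi)/w(\xi)$, under the density proportional to $u^{\ell-1}e^{-u^2/2}w(u/s)$. In the three cases, $q(\xi)$ equals
$$\tfrac{\pi\xi}2\coth\tfrac{\pi\xi}2-1,\qquad\xi^2/2,\qquad\xi .$$
Each is positive and strictly increasing. Replacing $\ell$ by $\ell+2$ reweights the density by the increasing function $u^2$, which strictly increases the mean. This is condition 2. ∎
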